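# The Degree of Rational Scalarizations for Multiobjective Approximation: Asymptotically Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $q$-norms approximate $p$-objective minimization problems with positive objectives within the factor $p^{1/q}$. Helfrich, Herzel, Ruzika and Thielen showed that this factor is tight and carried it over to maximization by taking reciprocals of objectives. The resulting scalarizing functions are rational, and quality $1+\varepsilon$ costs them a degree of about $\varepsilon^{-1}\ln p$. We determine how far this can be improved by arbitrary families of strictly monotone rational functions with positive denominators, the degree being measured in each variable separately. As $\varepsilon\to0$, the least possible degree is

$$\frac{1+o(1)}{\pi^2}\,\ln\frac1\varepsilon\cdot\ln\Big(p\ln^2\frac1\varepsilon\Big),$$

uniformly in $p\ge2$ and regardless of which objectives are maximized. An explicit weighted scalarization attains this bound. If the scalarizing functions must also be convex, the least degree for fixed $p$ is $\Theta(\ln^2(1/\varepsilon))$.

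We also prove a lower bound, given by elliptic integrals, that holds for every approximation quality. It is asymptotically tight for fixed quality and $p\to\infty$, and it shows that the weighted sum and its transforms are optimal among rational scalarizations of degree one.

**Keywords:** Multiobjective Optimization, Approximation, Scalarizations, Rational Functions, Lower Bounds

## 1 Introduction

When several objectives conflict, an optimization problem has a whole set of reasonable compromises in place of one optimal value. This set can be exponentially large or infinite. One therefore often settles for an *approximation set*, which matches every feasible solution in all objectives up to a common factor $\alpha$.

A *scalarization* produces such sets by minimizing monotone functions of the objective values, and the attainable factor depends on the functions allowed. For $p$ minimization objectives, weighted sums give $\alpha=p$. Weighted sums of $q$-th powers give $\alpha=p^{1/q}$. The weighted maximum gives $\alpha=1$, but is not differentiable. Helfrich et al. (2024) showed that each of these guarantees extends to problems with maximization objectives if those objectives are replaced by their reciprocals.

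Sums, integer powers and reciprocals all belong to the class of rational functions. Moreover, neither weights nor reciprocals increase the degree of a rational function in a single variable. This degree is thus a measure of nonlinearity that treats minimization and maximization alike, and it leads to several questions. Is $p^{1/d}$ close to the best quality available in degree $d$? Does it help to couple the objectives instead of adding functions of single objectives? What do monotonicity and convexity cost? We answer these questions asymptotically.

### 1.1 Related Work

General approximation methods for multiobjective problems go back to Papadimitriou and Yannakakis (2000). Glaßer et al. (2010) derive guarantees for minimization from weighted sums and norms. Bazgan et al. (2022) determine the exact guarantee of the weighted sum and show that it has none for maximization.

The closest work is that of Helfrich et al. (2024), whose framework we use. Besides the transformation mentioned above, they prove an upper bound on the quality in terms of level sets and show that it is tight for weighted strictly monotone norms. Their lower bounds concern finite families and families built from norms. We know of no earlier study of the best quality among all scalarizations of a given degree.

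Our tools come from two other areas. In approximation theory, Zolotarev found the best rational approximations of the sign function on two intervals (see Akhiezer 1990), and Gonchar (1969) connected such problems with condenser capacity. We use an integral inequality and a product construction of Newman (1964), as well as the construction of rational approximants by the trapezoidal rule (Stenger 1986). Convex rational approximation of $|t|$ is due to Gao et al. (1995). Bondarenko and Viazovska (2010) prove an exponential Bernstein inequality for monotone rational functions.

In complexity theory, Beigel et al. (1995) represent an intersection of halfspaces by the sign of a sum of rational functions. Sherstov (2013) shows by linear programming duality that this is optimal up to a constant factor for two halfspaces. His reduction for $p$ functions loses a factor of order $\ln p$. Bun and Juvekar (2026) use lower bounds of this kind for the orthant. Combined with Lemma 4.1 below, these results give a degree bound of order $\ln(1/\varepsilon)$ for two objectives. The corresponding constructions are not monotone, so they are not scalarizations, and we will see that the true order is larger.

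### 1.2 Our Contribution

Let $D(p,\alpha)$ be the least degree of a rational scalarization that achieves quality $\alpha$ in all instances with $p\ge2$ objectives (Definition 2.3). Write $L=\ln(1/\varepsilon)$. Our main result (Theorems 4.3 and 5.4) is that, as $\varepsilon\to0$,

$$D(p,1+\varepsilon)=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\frac{L\,\ln(pL^2)}{\pi^2},$$

with an absolute implied constant. For fixed $p$, the best quality in degree $d$ is therefore

$$1+\exp\Big(-\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{d}{\ln d}\Big),$$

whereas the $d$-norm gives $1+\Theta(1/d)$.

The lower bound allows any family of rational scalarizing functions and uses one instance with $p+1$ solutions. The upper bound is attained by a weighted sum of univariate functions. Hence coupling the objectives gains nothing to first order. The factor $L^2$ inside the logarithm is caused by monotonicity (Remark 5.8).

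We further show that convex rational scalarizing functions need degree $\Theta(L^2)$ for fixed $p$ (Theorems 4.4 and 5.9). Finally, we prove $D(p,\alpha)\ge m(p)/m(\alpha)$ for all $p\ge2$ and $\alpha>1$, where $m$ is the function in (1) below. This bound is asymptotically tight for fixed $\alpha$ and $p\to\infty$ (Theorems 4.6 and 5.7).

## 2 Preliminaries

Throughout, $p\ge2$, the open positive orthant is $\mathbb R^p_>$, and $\mathbf 1=(1,\dots,1)$. An *objective decomposition* $\Pi=(\mathrm{MIN},\mathrm{MAX})$ splits $\{1,\dots,p\}$ into the objectives to be minimized and those to be maximized. The next two definitions follow Helfrich et al. (2024), whose results we cite by their arXiv numbering.

**Definition 2.1.** An *instance* of type $\Pi$ is a pair $(X,f)$ such that $f(X)$ is a nonempty compact subset of $\mathbb R^p_>$. A solution $x$ *$\alpha$-approximates* $x'$ if $f_i(x)\le\alpha f_i(x')$ for $i\in\mathrm{MIN}$ and $f_i(x)\ge f_i(x')/\alpha$ for $i\in\mathrm{MAX}$. A subset of $X$ is an *$\alpha$-approximation set* if each $x'\in X$ is $\alpha$-approximated by one of its elements.

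**Definition 2.2.** A *scalarizing function* for $\Pi$ is a continuous function $s\colon\mathbb R^p_>\to\mathbb R$ such that $s(y)<s(y')$ whenever $y$ is strictly better than $y'$ in every objective. A *scalarization* is a set $S$ of scalarizing functions. A solution is *$S$-supported* if it minimizes $s\circ f$ for some $s\in S$. An *optimal solution set* for $S$ contains a minimizer of $s\circ f$ for each $s\in S$. The *weighted scalarization* induced by $s$ consists of the functions $s(w_1y_1,\dots,w_py_p)$ with $w\in\mathbb R^p_>$.

By continuity, $s(y)\le s(y')$ whenever $y$ is at least as good as $y'$ in every objective.

**Definition 2.3.** A scalarization $S$ is *rational of degree at most $d$* if each $s\in S$ equals $P/Q$ for real polynomials $P,Q$ of degree at most $d$ in each variable, with $Q>0$ on $\mathbb R^p_>$. It *achieves* $\alpha$ if the $S$-supported solutions form an $\alpha$-approximation set in every instance of type $\Pi$. For $\alpha>1$, the least degree of a rational scalarization that achieves $\alpha$ is denoted by $D_\Pi(p,\alpha)$.

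Our constructions have the stronger property that *every* optimal solution set is an $\alpha$-approximation set. All results therefore hold under either convention.

**Example 2.4.** For minimization, the weighted scalarization induced by $\sum_i y_i^d$ has degree $d$. It achieves $p^{1/d}$ and no smaller factor (Helfrich et al. 2024, Theorem 5.5 and Corollary 5.6).

The following inequality is the main tool for our lower bounds.

**Lemma 2.5** (Newman 1964). *Every nonzero univariate rational function $r$ of degree at most $d$ satisfies*

$$\int_{-\infty}^{\infty}\left|\,\ln\Big|\frac{r(e^a)}{r(-e^a)}\Big|\,\right|da\le\pi^2d .$$

*Proof.* Numerator and denominator together have at most $2d$ linear factors $t-\zeta$. Factors with $\zeta=0$ contribute nothing. For fixed $t>0$ and $|\zeta|$, the absolute value of $\ln|(t-\zeta)/(t+\zeta)|$ is largest for real $\zeta$. Each factor thus contributes at most $\int_0^\infty\ln\big|\frac{t+1}{t-1}\big|\frac{dt}t=\pi^2/2$. ∎

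We also need some standard facts on conformal moduli (Ahlfors 1973, Chapter 4; Anderson et al. 1997). Let $E,H$ be disjoint nondegenerate closed intervals of $\mathbb R\cup\{\infty\}$. Their complement in the Riemann sphere is conformally equivalent to an annulus. The logarithm of the ratio of its radii is denoted by $\operatorname{mod}(E,H)$ and depends continuously on the endpoints. Among continuous functions equal to $0$ on $E$ and $1$ on $H$, the least Dirichlet integral is $2\pi/\operatorname{mod}(E,H)$. For $x>1$, we have

$$m(x):=\operatorname{mod}([0,1],[x,\infty])=\pi\,\frac{K(\sqrt{1-1/x})}{K(\sqrt{1/x})},\qquad K(k)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-k^2\sin^2\vartheta}}. \tag{1}$$

The function $m$ is an increasing bijection from $(1,\infty)$ to $(0,\infty)$. It satisfies $m(x)=\ln(16x)+o(1)$ as $x\to\infty$ and $m(1+\varepsilon)\sim\pi^2/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

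## 3 Transforming Rational Scalarizations

We first check that the transformation of Helfrich et al. (2024, Section 3) respects the degree. For $\Gamma\subseteq\{1,\dots,p\}$, let $\sigma^\Gamma$ be the map that replaces $y_i$ by $1/y_i$ for all $i\in\Gamma$.

**Proposition 3.1.** *The number $D_\Pi(p,\alpha)$ does not depend on $\Pi$.*

*Proof.* Let $\Pi$ and $\Pi'$ differ exactly on $\Gamma$. The map $(X,f)\mapsto(X,\sigma^\Gamma\circ f)$ is a bijection between their instances and preserves $\alpha$-approximation. If $s$ is a scalarizing function for $\Pi$, then $s\circ\sigma^\Gamma$ is one for $\Pi'$, and both have the same minimizers in corresponding instances. If $s=P/Q$ has degree at most $d$, then so does $s\circ\sigma^\Gamma$, as one sees by multiplying numerator and denominator by $\prod_{i\in\Gamma}y_i^d$. ∎

From now on, we write $D(p,\alpha)$ for the common value.

## 4 Lower Bounds for General Rational Scalarizations

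All our lower bounds use one type of instance, adapted from the proof of Theorem 5.5 of Helfrich et al. (2024). Put $y_i(u)=1+u_i$ for $i\in\mathrm{MIN}$ and $y_i(u)=1-u_i$ for $i\in\mathrm{MAX}$.

**Lemma 4.1.** *Let $S$ achieve $\alpha$. Let $0<\eta<1$ and $\beta>\alpha-1$, where $\beta<1$ if $\mathrm{MAX}\ne\emptyset$. Then there is $s\in S$ such that $\varphi(u):=s(y(u))-s(\mathbf 1)$ has the following properties on $\{u: y(u)\in\mathbb R^p_>\}$:*

1. *$\varphi$ is nondecreasing in each variable;*
2. *$\varphi(u)<0$ if $\max_iu_i<0$;*
3. *$\varphi(u)>0$ if $\min_iu_i>-\eta$ and $\max_iu_i>\beta$.*

*Proof.* Let $u^{(i)}$ have entry $\beta$ in position $i$ and $-\eta$ elsewhere. Consider the instance with the $p+1$ images $\mathbf 1,y(u^{(1)}),\dots,y(u^{(p)})$. Since $1+\beta>\alpha$ and $1-\beta<1/\alpha$, the solution with image $\mathbf 1$ is $\alpha$-approximated only by itself. It is therefore optimal for some $s\in S$, which means that $\varphi(u^{(i)})\ge0$ for all $i$. The three properties follow from the monotonicity of $s$. ∎

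### 4.1 Approximation Qualities Close to One

Let $0<\varepsilon<1/36$, and let $S$ be a rational scalarization of degree at most $d$ that achieves $1+\varepsilon$. Take $\varphi$ from Lemma 4.1 with $\beta=2\varepsilon$ and $\eta=1/2$, and put

$$a_-=\ln(3\varepsilon),\quad a_+=\ln\tfrac13,\quad J=[a_-,a_+],\quad \ell=a_+-a_-=L-\ln9,\quad V=\frac{2\pi^2d}{\ell}.$$

If $\ln|u_i|\in J$ for all $i$, then $\varphi(u)$ is negative when all $u_i$ are negative, and positive otherwise.

The first step finds an axis-parallel line on which $\ln|\varphi|$ varies slowly on both sides of the origin.

**Lemma 4.2.** *There is a univariate rational function $g$ of degree at most $d$ such that*

$$\xi_-(a):=\ln\big(-g(-e^a)\big)\quad\text{and}\quad\xi_+(a):=\ln g(e^a)$$

*are defined, continuous and nondecreasing on $J$, and*

1. *$\xi_-$ increases by at most $V/(p-1)$ on $J$;*
2. *for $0<\theta<1/2$, the function $\xi_+$ increases by at most $V/\theta$ on $J_\theta:=[a_-+\theta\ell,\ a_+-\theta\ell]$.*

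*Proof.* For $v\in J^{p-1}$ and $b\in J$, let

$$\Phi_\pm(v,b)=\ln\big|\varphi(-e^{v_1},\dots,-e^{v_{p-1}},\pm e^b)\big|.$$

The value of $\varphi$ is negative in $\Phi_-$ and positive in $\Phi_+$. Hence $\Phi_-$ is nondecreasing in $v$, whereas $\Phi_+$ is nonincreasing in $v$. With $v^\pm=(a_\pm,\dots,a_\pm)$, this gives

$$\Phi_-(v^+,b)-\Phi_-(v^-,b)\le\big|(\Phi_--\Phi_+)(v^+,b)\big|+\big|(\Phi_--\Phi_+)(v^-,b)\big| .$$

By Lemma 2.5, applied in the last variable, the integral of the right-hand side over $b\in J$ is at most $2\pi^2d$. We can thus fix $b\in J$ for which the left-hand side is at most $V$.

Now pass from $v^-$ to $v^+$ by raising one coordinate at a time. In one of these $p-1$ steps, say the $i$-th, $\Phi_-(\cdot,b)$ increases by at most $V/(p-1)$. Define

$$g(t)=\varphi(-e^{a_+},\dots,-e^{a_+},\,t,\,-e^{a_-},\dots,-e^{a_-},\,-e^b),$$

with $t$ in position $i$. Then $\xi_\pm$ are defined, continuous and nondecreasing, and Statement 1 holds.

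Let $I_-$ and $I_+$ be the left and right components of $J\setminus J_\theta$. Each has length $\theta\ell$. If $\Delta$ is the increase of $\xi_+$ on $J_\theta$, then Statement 1 and Lemma 2.5 yield

$$\theta\ell\,\Delta\le\int_{I_+}\xi_+-\int_{I_-}\xi_+\le\int_J|\xi_+-\xi_-|+\theta\ell V\le\frac{\ell V}2+\theta\ell V\le\ell V .$$

This is Statement 2. ∎

The second step shows that such slow variation requires a high degree. We follow the two branches of $g$ by even rational functions of negligible degree. This produces a quotient that is large on one half-axis and small on the other.

**Theorem 4.3.** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $p\ge2$ and $0<\varepsilon<\varepsilon_0$,*

$$D(p,1+\varepsilon)\ge\Big(1-C\,\frac{\ln\ln L}{\ln L}\Big)\frac{L\ln(pL^2)}{\pi^2}.$$

*Proof.* Put $N=\ln(pL^2)$, and let $d$ and $g$ be as above. We may assume $d\le LN$, so that $V=O(N)$.

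*Case 1: $\ln p\ge\ln^2L$.* The function $r=1-g(-e^{a_-})/g$ has degree at most $d$. For $a\in J$, we have $r(e^a)>1$ and

$$0\le r(-e^a)=1-e^{\xi_-(a_-)-\xi_-(a)}\le\frac V{p-1}.$$

Lemma 2.5 and $N\ge\ln^2L$ give

$$\pi^2d\ge\ell\ln\frac{p-1}V\ge\ell\big(N-2\ln L-\ln N-O(1)\big)=\Big(1-O\Big(\frac1{\ln L}\Big)\Big)LN .$$

*Case 2: $\ln p<\ln^2L$.* Here $V=O(\ln^2L)$. Set

$$\theta=\frac1{\ln L},\qquad n=\Big\lfloor\frac L{\ln^2L}\Big\rfloor,\qquad\tau=\frac V{\theta n}=O\Big(\frac{\ln^5L}L\Big).$$

For small $\varepsilon$, we have $n\ge2$ and $3\tau\le1$. We apply Lemma A.1 from the appendix to $\xi_+$ and $\xi_-$ on $J_\theta$. By Lemma 4.2, this yields even rational functions $c_+,c_-$ of degree at most $2n$, positive on $\mathbb R$, such that

$$|\ln c_+(e^a)-\xi_+(a)|\le3\tau,\qquad|\ln c_-(e^a)-\xi_-(a)|\le\frac{3\tau}{p-1}$$

for all $a$ in a set $J^*\subseteq J_\theta$ of measure at least

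$$(1-2\theta)\ell-2n\ln n=\big(1-O(1/\ln L)\big)L.$$

Since $|e^z-1|\le2|z|$ for $|z|\le1$, every $t=e^a$ with $a\in J^*$ satisfies

$$|g(t)-c_+(t)|\le6\tau\,g(t),\qquad|g(-t)+c_-(t)|\le\frac{6\tau}{p-1}\,|g(-t)| .$$

Consider $r=(g+c_-)/(g-c_+)$. At such a point $t$, the numerator is positive, and at $-t$ the denominator is negative. So $r$ is a nonzero rational function, and its degree is at most $d+4n$. For all but finitely many of these $t$,

$$\Big|\frac{r(t)}{r(-t)}\Big|=\frac{g(t)+c_-(t)}{|g(t)-c_+(t)|}\cdot\frac{|g(-t)|+c_+(t)}{|g(-t)+c_-(t)|}\ge\frac{p-1}{36\tau^2}.$$

The logarithm of the last expression is at least $N-O(\ln\ln L)$. Hence, by Lemma 2.5,

$$\pi^2(d+4n)\ge\big(1-O(1/\ln L)\big)\,L\,\big(N-O(\ln\ln L)\big).$$

The claim follows because $N\ge2\ln L$ and $n\le L/\ln^2L$. ∎

### 4.2 Convex Scalarizing Functions

The power sums of Example 2.4 and their transforms are convex. Convexity forces $\varphi$ to keep growing after it has changed sign, which leads to a larger bound for fixed $p$.

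**Theorem 4.4.** *Let $\Pi$ be arbitrary and $0<\varepsilon<1/36$. If a rational scalarization of degree at most $d$ consists of convex functions and achieves $1+\varepsilon$, then*

$$d\ge\frac1{2\pi^2}\ln^2\frac1{36\varepsilon}.$$

*Proof.* Take $\varphi$ as in Section 4.1. It is convex because $y(u)$ is affine. Let $\psi(u_1,u_2)=\varphi(u_1,u_2,-\frac13,\dots,-\frac13)$. Exchanging the two variables if necessary, we may assume

$$M:=-\psi(-3\varepsilon,-\tfrac13)\ge-\psi(-\tfrac13,-3\varepsilon).$$

Put $g(t)=\psi(t,-3\varepsilon)$, and let $12\varepsilon\le t\le1/3$. By monotonicity, $0<-g(-t)\le M$. The convex function $\psi(\cdot,-\frac13)$ equals $-M$ at $-3\varepsilon$ and is positive at $3\varepsilon$. Therefore,

$$g(t)\ge\psi(t,-\tfrac13)\ge M\,\frac{t-3\varepsilon}{6\varepsilon}\ge\frac{Mt}{12\varepsilon}.$$

Lemma 2.5 now gives $\pi^2d\ge\int_{12\varepsilon}^{1/3}\ln\frac t{12\varepsilon}\,\frac{dt}t=\frac12\ln^2\frac1{36\varepsilon}$. ∎

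### 4.3 Arbitrary Approximation Qualities

Our last lower bound uses only the signs in Lemma 4.1. As in Sherstov (2013), duality reduces the problem to one variable. In our setting, the reduction can be done without any loss in the degree.

**Lemma 4.5.** *Let $E,H\subset\mathbb R$ be disjoint nondegenerate compact intervals. Let $F$ be a polynomial of degree at most $d$ in each variable that is negative on $E^p$ and positive on $(E\cup H)^p\setminus E^p$. Then some univariate rational function $r$ of degree at most $d$ satisfies $r(E)\subseteq[0,1]$ and $r(H)\subseteq[p,\infty]$.*

*Proof.* We first find univariate polynomials $(A,B)\ne(0,0)$ of degree at most $d$ with

$$A\ge0,\ \ -A-B\ge0\ \text{ on }E,\qquad B\ge0,\ \ A-(p-1)B\ge0\ \text{ on }H. \tag{2}$$

Suppose that there are none. Evaluating the four expressions in (2) at points of the respective intervals defines linear functionals on a finite-dimensional space. The convex cone they generate lies in no closed halfspace, so it is the whole dual space. In particular, it contains $(A,B)\mapsto-A(t_0)$ for a point $t_0\in E$. Hence there are finitely supported nonnegative measures $\mu_0\ne0$ and $\mu$ on $E$, and $\rho$ and $\nu$ on $H$, such that

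$$\mu_0(A)-\mu(A+B)+\rho(B)+\nu\big(A-(p-1)B\big)=0\quad\text{for all }A,B.$$

As functionals on polynomials of degree at most $d$, they satisfy $\mu=\mu_0+\nu$ and $\rho=\mu_0+p\nu$. Testing with a constant shows that $\mu\ne0$.

Write $F[\cdot,\dots,\cdot]$ for the integral of $F$ against a product measure. Expand $F[\mu_0+\nu,\dots,\mu_0+\nu]$ and drop the terms with at least two factors $\nu$, all of which are nonnegative. With the exceptional argument in position $i$, we obtain

$$0>F[\mu,\dots,\mu]\ge F[\mu_0,\dots,\mu_0]+\sum_{i=1}^pF[\mu_0,\dots,\nu,\dots,\mu_0]=\frac1p\sum_{i=1}^pF[\mu_0,\dots,\rho,\dots,\mu_0]\ge0 .$$

This contradiction shows that (2) has a nonzero solution.

In this solution $A\not\equiv0$, since otherwise $B$ would vanish on $H$. On $E$, we have $0\le pA\le A-(p-1)B$. On $H$, we have $0\le A-(p-1)B\le A$. Thus $r=pA/(A-(p-1)B)$ is as required. ∎

**Theorem 4.6.** *For all $p\ge2$ and $\alpha>1$, we have $D(p,\alpha)\ge m(p)/m(\alpha)$.*

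*Proof.* By Proposition 3.1, it suffices to treat minimization. Let $S$ have degree at most $d$ and achieve $\alpha$. Choose nondegenerate compact intervals $E\subset(0,1)$ and $H\subset(\alpha,\infty)$. Apply Lemma 4.1 with $1-\eta<\min E$ and $1+\beta<\min H$. For the resulting $s=P/Q$, the polynomial $F=P-s(\mathbf 1)Q$ satisfies the hypothesis of Lemma 4.5. Let $r$ be the function given by that lemma.

Let $U$ be the function of least Dirichlet integral that is $0$ on $[0,1]$ and $1$ on $[p,\infty]$. Then $U\circ r$ is $0$ on $E$ and $1$ on $H$. Since $r$ takes each value at most $d$ times, the Dirichlet integral of $U\circ r$ is at most $2\pi d/m(p)$. Consequently, $d\ge m(p)/\operatorname{mod}(E,H)$. Letting $E$ and $H$ exhaust $(0,1)$ and $(\alpha,\infty)$ proves the claim. ∎

**Example 4.7.** For degree one, Theorem 4.6 gives $\alpha\ge p$. The weighted scalarization induced by $\sum_{i\in\mathrm{MIN}}y_i+\sum_{i\in\mathrm{MAX}}1/y_i$ achieves $p$. It is therefore optimal among all rational scalarizations of degree one.

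## 5 Weighted Rational Scalarizations

We now construct weighted scalarizations that match the bounds of Section 4. Each is determined by one univariate function.

**Lemma 5.1.** *Let $g\colon(0,\infty)\to(0,\infty)$ be a strictly increasing rational function of degree at most $d$ with $g(\alpha)\ge p\,g(1)$. Then the weighted scalarization induced by*

$$s(y)=\sum_{i\in\mathrm{MIN}}g(y_i)+\sum_{i\in\mathrm{MAX}}g(1/y_i)$$

*is rational of degree at most $d$. In every instance of type $\Pi$, each of its optimal solution sets is an $\alpha$-approximation set.*

*Proof.* The degree bound follows by passing to a common denominator. Given $x'\in X$, choose $w_i=1/f_i(x')$. The weighted function has value $p\,g(1)\le g(\alpha)$ at $f(x')$. For any minimizer $x$, each of the positive summands is thus at most $g(\alpha)$. As $g$ is strictly increasing, $x$ $\alpha$-approximates $x'$. ∎

It is convenient to work on $[-1,1]$. Put

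$$k(\alpha)=\frac{\sqrt\alpha-1}{\sqrt\alpha+1},\qquad T(y)=\frac{y-\sqrt\alpha}{y+\sqrt\alpha}.$$

The map $T$ is increasing on $[0,\infty]$ and sends $0,1,\alpha,\infty$ to $-1,-k(\alpha),k(\alpha),1$.

**Lemma 5.2.** *Let $G$ be an odd rational function that is finite and strictly increasing on $[-1,1]$, with $G(k(\alpha))\ge(1-\delta)G(1)$. Then*

$$g=\frac{G(1)+G\circ T}{G(1)-G\circ T}$$

*is positive and strictly increasing on $(0,\infty)$, has the same degree as $G$, and satisfies $g(\alpha)\ge\delta^{-2}g(1)$.*

*Proof.* The function $g$ is the composition of $G$ with two increasing Möbius maps, and $|G\circ T|<G(1)$ on $(0,\infty)$. Moreover, $g(\alpha)\ge1/\delta$ and $g(1)=1/g(\alpha)$. ∎

### 5.1 Tightness for Qualities Close to One

Best approximations of the sign function oscillate, so they cannot serve as $G$. We instead approximate a multiple of $\operatorname{sgn}(t)|t|^\gamma$ for a small $\gamma>0$, just accurately enough to keep the derivative positive.

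**Proposition 5.3.** *There is an absolute constant $\gamma_0>0$ with the following property. For $\Lambda>0$ and $0<\gamma\le\gamma_0$, put $\lambda=\ln(1/\gamma)$, $\omega=\lambda+2\ln\lambda$ and $h=\pi^2/\omega$. Then*

$$G(t)=\sum_{\substack{j\in\mathbb Z\\-\Lambda-4\lambda\le jh\le4\lambda}}e^{\gamma jh}\,\frac{2e^{jh}\,t}{t^2+e^{2jh}}$$

*is odd and strictly increasing on $[-1,1]$. Its degree is at most $2\omega(\Lambda+8\lambda)/\pi^2+2$, and*

$$G(e^{-\Lambda})\ge\big(1-\gamma(\Lambda+1)\big)G(1).$$

*Proof.* There are at most $(\Lambda+8\lambda)/h+1$ summands, each odd and of degree two. We take $\gamma_0$ so small that $\gamma\le1/2$ and $h\le1$. All implied constants below are absolute.

At $t=e^a$, the $j$-th summand equals $e^{\gamma jh}\operatorname{sech}(a-jh)$. Let $F(a)$ be the sum of these terms over all $j\in\mathbb Z$. The Fourier transform of $e^{-\gamma x}\operatorname{sech}x$ at frequency $\xi$ is $\pi\operatorname{sech}\big(\frac\pi2(\xi-i\gamma)\big)$. Poisson summation therefore gives

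$$F(a)=\frac{\pi e^{\gamma a}}h\sum_{n\in\mathbb Z}\frac{e^{2\pi ina/h}}{\cosh(n\omega-i\pi\gamma/2)}=:Me^{\gamma a}\big(1+R(a)\big),\qquad M=\frac\pi{h\cos(\pi\gamma/2)}\ge\frac1h .$$

Since $|\cosh(n\omega-i\pi\gamma/2)|\ge\sinh(|n|\omega)$, we have $|R|+|R'|=O(\omega e^{-\omega})=O(\gamma/\lambda)$. Hence

$$F(a)=Me^{\gamma a}\big(1+O(\gamma/\lambda)\big),\qquad F'(a)=\gamma Me^{\gamma a}\big(1+O(1/\lambda)\big). \tag{3}$$

Write $G(e^a)=F(a)-F_+(a)-F_-(a)$, where $F_+$ collects the terms with $jh>4\lambda$ and $F_-$ those with $jh<-\Lambda-4\lambda$. Both $\operatorname{sech}x$ and its derivative are at most $2e^{-|x|}$ in absolute value. For $a\le0$, this yields

$$F_+(a)+|F_+'(a)|\le4e^a\sum_{jh>4\lambda}e^{-jh/2}=O(\gamma^2Me^{\gamma a}). \tag{4}$$

For $a\ge-\Lambda-4\lambda$, every term of $F_-$ is decreasing. By (3) and (4), the derivative of $G(e^a)$ is thus positive on $[-\Lambda-4\lambda,0]$ if $\gamma_0$ is small. For $a\le-\Lambda-4\lambda$, every term of $G(e^a)$ is strictly increasing. Being odd and continuous, $G$ is strictly increasing on $[-1,1]$.

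Finally,

$$F_-(-\Lambda)\le2e^{-\gamma\Lambda}\sum_{jh<-\Lambda-4\lambda}e^{jh+\Lambda}=O(\gamma^4Me^{-\gamma\Lambda}).$$

Together with (3), (4) and $G(1)\le F(0)$, this gives

$$\frac{G(e^{-\Lambda})}{G(1)}\ge e^{-\gamma\Lambda}\big(1-O(\gamma/\lambda)\big)\ge1-\gamma(\Lambda+1)$$

for small $\gamma_0$. ∎

**Theorem 5.4.** *As $\varepsilon\to0$, uniformly in $p\ge2$ and with $L=\ln(1/\varepsilon)$,*

$$D(p,1+\varepsilon)=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\frac{L\ln(pL^2)}{\pi^2}.$$

*For every objective decomposition, the upper bound is attained by a weighted scalarization as in Lemma 5.1.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, let $\alpha=1+\varepsilon$ and $\Lambda=\ln(1/k(\alpha))$, so that $L\le\Lambda\le L+O(1)$. Put

$$n=\Big\lceil\frac{\ln p}{\sqrt L}\Big\rceil,\qquad q=p^{1/n},\qquad\gamma=\frac1{\sqrt q\,(\Lambda+1)} .$$

For small $\varepsilon$, Proposition 5.3 applies. Lemma 5.2 with $\delta=q^{-1/2}$ then gives a function $g$ with $g(\alpha)\ge q\,g(1)$. Its power $g^n$ satisfies the hypothesis of Lemma 5.1.

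Since $\ln q\le\sqrt L$, we have $\ln L\le\lambda=O(\sqrt L)$. The degree of $g^n$ is thus at most

$$n\Big(\frac{2(\lambda+2\ln\lambda)(\Lambda+8\lambda)}{\pi^2}+2\Big)=\frac{2n\lambda L}{\pi^2}\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big).$$

It remains to note that $n\le1+\ln p/\sqrt L$ implies

$$2n\lambda=\ln p+2n\ln(\Lambda+1)\le\Big(1+O\Big(\frac{\ln L}{\sqrt L}\Big)\Big)\ln(pL^2).\qquad∎$$

**Corollary 5.5.** *Fix $p\ge2$ and $\Pi$. As $d\to\infty$, the infimum of the qualities achieved by rational scalarizations of degree at most $d$ is*

$$1+\exp\big(-(\pi^2/2+o(1))\,d/\ln d\big).$$

*Proof.* The function $D(p,\cdot)$ is nonincreasing, and $D(p,1+\varepsilon)\sim2\pi^{-2}L\ln L$. Inverting this relation gives $L\sim\pi^2d/(2\ln d)$. ∎

### 5.2 Tightness for Many Objectives

For fixed $\alpha$, a small linear term suffices to make Zolotarev's function monotone. We recall the classical construction of this function (see Akhiezer 1990).

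**Lemma 5.6.** *Let $\alpha>1$, let $d$ be a positive integer, and define $q$ by $m(q)=d\,m(\alpha)$. Put $k=k(\alpha)$ and $\kappa=k(q)$. There is an odd real rational function $Z$ of degree $d$ that increases on $[-k,k]$, maps $[k,1]$ into $[\kappa,1]$, and maps the open right half-plane into itself.*

*Proof.* Via $T$, the complement of $[-1,-k]\cup[k,1]$ in the sphere has modulus $m(\alpha)$. Map it conformally by $\Psi_k$ onto the annulus $|\ln|\zeta||<m(\alpha)/2$, with $[k,1]$ corresponding to the outer circle. By symmetry, we can arrange that $\Psi_k(0)=1$, $\Psi_k(-z)=1/\Psi_k(z)$ and $\Psi_k(\bar z)=\overline{\Psi_k(z)}$. Then $\Psi_k$ is positive and increasing on $(-k,k)$, and the right half-plane corresponds to $|\zeta|>1$.

Set $Z(z)=\Psi_\kappa^{-1}(\Psi_k(z)^d)$. Its boundary values from the two sides of either interval are real and conjugate, hence equal. So $Z$ extends to a rational function. It takes each value outside $[-1,-\kappa]\cup[\kappa,1]$ exactly $d$ times, and it inherits the remaining properties from $\Psi_k$ and $\Psi_\kappa$. ∎

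**Theorem 5.7.** *For fixed $\alpha>1$ and $p\to\infty$, we have $D(p,\alpha)=(1+o(1))\ln p/m(\alpha)$.*

*Proof.* The lower bound follows from Theorem 4.6. For the upper bound, fix $0<\theta<1$ and take $Z$ from Lemma 5.6. The function $W=(1-Z)/(1+Z)$ is holomorphic with $|W|<1$ on the right half-plane, and $0\le W\le q^{-1/2}$ on $[k,1]$.

By the two-constants theorem, $|W|\le\delta:=q^{-(1-\theta)/2}$ on a complex neighborhood of $[k,1]$ that depends only on $\alpha$ and $\theta$. Cauchy's estimate and $Z'=-2W'/(1+W)^2$ give $|Z'|<C\delta$ on $[k,1]$, where $C=C(\alpha,\theta)$.

Hence $G(t)=Z(t)+C\delta t$ is odd and strictly increasing on $[-1,1]$, and its degree is at most $d+1$. Moreover,

$$\frac{G(k)}{G(1)}\ge\frac\kappa{1+C\delta}\ge1-(C+2)\delta.$$

By Lemmas 5.1 and 5.2, we have $D(p,\alpha)\le d+1$ whenever $q^{1-\theta}\ge(C+2)^2p$. Since $\ln q=d\,m(\alpha)+O(1)$, this holds for some

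$$d=\frac{\ln p}{(1-\theta)m(\alpha)}+O_{\alpha,\theta}(1).$$

As $\theta$ was arbitrary, the claim follows. ∎

**Remark 5.8.** Take $d=\lfloor m(p)/m(\alpha)\rfloor+1$ in Lemma 5.6, so that $q>p$. For small $\vartheta>0$, the function $g=(1+Z\circ T)/(1+\vartheta-Z\circ T)$ is nonnegative on $(0,\infty)$. It is at most $q^{-1/2}$ on $(0,1]$ and larger than $pq^{-1/2}$ on $[\alpha,\infty]$. A level set of $\sum_ig(y_i)$ therefore separates $(0,1]^p$ from all points of $\mathbb R^p_>$ with $\max_iy_i\ge\alpha$.

Thus, as a bound on this separation problem, Theorem 4.6 is exact up to an additive one. For fixed $p$, separation needs degree $\Theta(L)$, whereas a scalarization needs $\Theta(L\ln L)$. The additional factor is due to monotonicity alone.

### 5.3 Tightness for Convex Scalarizing Functions

The last construction rests on a convex rational approximation of $|t|$. Such approximations are known from Gao et al. (1995). We include a short derivation from Newman's product.

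**Theorem 5.9.** *Fix $p\ge2$ and $\Pi$. As $\varepsilon\to0$, the least degree of a rational scalarization that consists of convex functions and achieves $1+\varepsilon$ is $\Theta(\ln^2(1/\varepsilon))$.*

*Proof.* The lower bound is Theorem 4.4. For $0<\delta\le1/2$ and an integer $n\ge2$, let

$$b(z)=\prod_{j=0}^{\lceil\log_2(1/\delta)\rceil}\frac{2^{-j}-z}{2^{-j}+z},\qquad R(z)=z\,\frac{1-b(z)^n}{1+b(z)^n}.$$

For $z\in[\delta,2]$, all factors of $b$ have absolute value at most $1$, and one of them has absolute value at most $1/3$. Since $b(-z)=1/b(z)$, the function $R$ is even. With $z(t)=\sqrt{t^2+\delta^2}$, the function $r(t)=R(z(t))$ is therefore rational, of degree $O(n\ln(1/\delta))$.

On $[-1,1]$, we have $z''\ge\delta^2/2$, and the first two derivatives of $z$ and $b\circ z$ are bounded by $\delta^{-O(1)}$. So $r-z$ and its first two derivatives are bounded by $n^23^{-n}\delta^{-O(1)}$. This is at most $\delta^2/4$ for some $n=O(\ln(1/\delta))$. For this $n$, we have $r''>0$ and $r(t)=|t|+O(\delta)$ on $[-1,1]$, as well as $r'(-1)=-1+O(\delta)$.

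For $y\ge0$, set

$$\varrho(y)=(1+y)\,r\Big(\frac{y-1}{y+1}\Big),\qquad g(y)=\varrho(y)-\varrho(0)-\varrho'(0)\,y .$$

Then $g(0)=g'(0)=0$ and $g''(y)=4(1+y)^{-3}r''\big(\frac{y-1}{y+1}\big)>0$. Thus $g$ is positive, strictly increasing and convex on $(0,\infty)$. It follows that $g(1/y)$ is convex as well.

Since $\varrho(0)=1+O(\delta)$ and $\varrho'(0)=r(-1)+2r'(-1)=-1+O(\delta)$, we have $g(y)=2\max\{y-1,0\}+O(\delta)$ on $[0,2]$. Choosing $\delta=c\varepsilon/p$ with a small absolute constant $c>0$ gives $g(1+\varepsilon)\ge p\,g(1)$. Lemma 5.1 now yields a scalarization by convex functions of degree $O(\ln^2(p/\varepsilon))$. ∎

## 6 Discussion and Conclusion

Table 1 compares the classes of scalarizing functions considered above. Its entries hold for every objective decomposition.

| Scalarizing functions | Least degree for quality $1+\varepsilon$ |
|---|---|
| power sums and their transforms (Helfrich et al. 2024) | $\lceil\ln p/\ln(1+\varepsilon)\rceil$ |
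| convex rational functions | $\Theta(\ln^2(1/\varepsilon))$ |
| all rational functions | $(2/\pi^2+o(1))\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ |

*Table 1: Degree in each variable, for fixed $p\ge2$ and $\varepsilon\to0$.*

The guarantee of the $q$-norms can thus be improved almost exponentially at the same degree, and Theorem 4.3 shows that no rational scalarization improves on our construction to first order. The lower bounds also hold for the total degree, and the upper bounds do so after multiplication by $p$. For fixed $p$, the orders in Table 1 are therefore the same for both notions.

These results concern the algebraic form of the scalarizing functions. They do not imply that the resulting single-objective problems can be solved efficiently. We leave open the sharp constant in Theorem 5.9, the sharp constant for the total degree, and the least degree of quasiconvex rational scalarizations.

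## Appendix A: Following a Monotone Function by an Even Rational Function

**Lemma A.1.** *Let $n\ge2$ be an integer and $0<\tau\le1$. Let $\xi$ be continuous and nondecreasing on a compact interval $I$, with total increase at most $n\tau$. Then there is an even rational function $c$ of degree at most $2n$, positive on $\mathbb R$, such that $|\ln c(e^a)-\xi(a)|\le3\tau$ for all $a\in I$ outside a set of measure at most $n\ln n$.*

*Proof.* If $\xi$ is constant, take $c$ constant. Otherwise, we may decrease $\tau$ until the total increase equals $n\tau$. Let $\xi_0=\min_I\xi$, and choose $a_1<\dots<a_n$ in $I$ with $\xi(a_j)=\xi_0+j\tau$. Define

$$c(t)=e^{\xi_0}\prod_{j=1}^n\Big(1+(e^\tau-1)\frac{t^2}{t^2+e^{2a_j}}\Big).$$

Discard all $a$ within distance $\frac12\ln n$ of some $a_j$. This removes a set of measure at most $n\ln n$. Let $t=e^a$ for one of the remaining points $a\in I$.

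If $a<a_j$, the fraction in the $j$-th factor is at most $1/n$, so the logarithm of this factor lies in $[0,2\tau/n]$. If $a>a_j$, the fraction is at least $1-1/n$. By concavity, the logarithm of the factor then lies in $[\tau-\tau/n,\tau]$.

Hence, if exactly $i$ of the points $a_j$ lie below $a$, then $|\ln c(e^a)-\xi_0-i\tau|\le2\tau$. Since also $|\xi(a)-\xi_0-i\tau|\le\tau$, the claim follows. ∎
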